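# Sparse Regression with Autoregressive Errors and Gaussian Regressors: a Sharp Threshold at Order n/2

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how large the order $q$ of an unknown error autoregression can be, relative to the sample size $n$, if the regression coefficients are to remain estimable. The regressors are stationary Gaussian, independent of the errors, and have a spectrum bounded above and below. For $q\le(1/2-\alpha)n$, a polynomial-time estimator reaches any prescribed accuracy under an explicit information condition, whatever the roots and initial values. It uses a sparsity level, a norm bound and the design bounds, but nothing about the errors. Up to a constant factor and an additive logarithmic term, the same condition is necessary for approximately sparse coefficients even when the autoregression is known and Gaussian. For $q\ge n/2$, no estimator has uniformly bounded error in the conditional Gaussian model. Covariance stationarity does not move the threshold: for $n\le(2-\alpha)q$, every estimator has exponentially large error under some informative, covariance-stationary, non-Gaussian autoregression. The main tool is a curvature inequality for the log-determinant of a nearly square Hankel matrix.

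*Key words:* Generalized least squares; Hankel matrix; Incomplete polynomials; Oracle estimator; REGAR

## 1 Introduction

Generalized least squares (GLS) removes serial correlation by filtering the data. In the regression model with autoregressive errors (REGAR), the filter is unknown and must be learned from the same observations (Cochrane and Orcutt, 1949). Wang, Li and Tsai (2007) showed that a weighted lasso can do this while selecting variables, with the efficiency of an oracle. Their result concerns a local minimizer, a fixed number of regressors, and a stable autoregression of fixed order.

In fixed dimension, asymptotic efficiency was already known for a fixed error process with unknown spectrum (Hannan, 1963; Amemiya, 1973; Hidalgo and Robinson, 2002). In high dimension, Basu and Michailidis (2015) bounded the error of the ordinary lasso in terms of the maximum of the error spectrum. Chronopoulos, Chrysikou and Kapetanios (2022) and Nobari and Gibberd (2024) improved on the ordinary lasso by whitening with an autoregression fitted to its residuals. These results do not identify the point at which learning the filter becomes impossible.

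A count of parameters suggests an answer. The conditional criterion of Wang *et al.* has $n-q$ equations and $q$ autoregressive unknowns, so something is left for the regression only if $n>2q$. This is also the sample size of Prony's method. The count, however, says nothing about stability, and the roots may be clustered or explosive. Under stationarity it suggests a different answer: a stationary sequence that obeys an exact recurrence of order $q$ is a sum of about $q/2$ sinusoids, with only about $3q/2$ parameters.

We prove that, for well-conditioned Gaussian regressors, the threshold is $n=2q$ in both the conditional and the covariance-stationary model. When $n$ exceeds $2q$ by a fixed fraction, an explicit iteration started at zero needs no more information than the oracle, up to a constant factor and a logarithmic term. When $n$ falls short by a fixed fraction, the worst-case loss is infinite in the first model and at least exponential in the second.

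Our criterion is the log-determinant of the Hankel matrix of residuals. It is a known surrogate for rank (Fazel, Hindi and Boyd, 2003), and Kümmerle and Mayrink Verdun (2018) observed numerically that it completes Hankel matrices from close to the minimal number of samples. For unstructured matrices, its gradient gives the shrinkage rule of Efron and Morris (1972). Our main new ingredient is a lower bound on its Laplacian that holds at every sequence, even when the Hankel matrix is nearly square.

Section 2 defines the criterion, and Section 3 states the statistical results. Section 4 gives the algorithm and the curvature inequality. Examples and a discussion follow in Sections 5 and 6.

## 2 The Log-Determinant Criterion

We observe

$$y_t=x_t'\beta+e_t\qquad(t=1,\dots,n),\tag{1}$$

or $y=X\beta+e$, where $\beta\in\mathbb R^p$ and $n\ge4$. In the REGAR model,

$$e_t=\phi_1e_{t-1}+\dots+\phi_qe_{t-q}+\epsilon_t\qquad(q<t\le n).\tag{2}$$

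Fix $\alpha\in(0,1/2]$, and put $m=\lfloor(1-\alpha)n/2\rfloor$ and $\ell=n-m+1$. For $u\in\mathbb R^n$, let $H=H(u)$ be the $\ell\times m$ matrix with entries $H_{ti}=u_{t+i-1}$. For $\tau>0$, define

$$F_\tau(u)=\frac12\log\det\Big(I+\frac{H'H}{n\tau}\Big),\qquad N_\tau(u)=\operatorname{tr}\Big(I+\frac{H'H}{n\tau}\Big)^{-1}.\tag{3}$$

The quantity $N_\tau(u)$ increases with $\tau$. It is a smooth count of the filters of length $m$ that reduce the mean square of $u$ below $\tau$.

Taking successive Schur complements gives

$$\det(n\tau I+H'H)=\prod_{j=0}^{m-1}\min_{\phi\in\mathbb R^j}\Big\{\sum_{t=j+1}^{j+\ell}\Big(u_t-\sum_{i=1}^j\phi_iu_{t-i}\Big)^2+n\tau(1+\|\phi\|^2)\Big\}.$$

Thus $F_\tau(y-Xb)$ adds up the logarithms of ridge-penalized Cochrane–Orcutt criteria of *all* orders below $m$. No order is selected.

The estimator $\hat\beta$, specified in Section 4.1, takes $J$ thresholded gradient steps on this criterion while $\tau$ decreases geometrically from $\tau_0=R^2$ to $\tau_J$. Its inputs include a bound $R\ge\|\beta\|$ and a sparsity level $1\le s\le p$.

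## 3 Theoretical Properties

Write $\int$ for the average over $\omega\in[-\pi,\pi]$. Let $\Delta_s(\beta)$ be the squared distance from $\beta$ to the nearest vector with at most $s$ nonzero entries, and put

$$d=s\{1+\log(p/s)\},\qquad d_*=d+\log(nJ).$$

We use the following conditions.

**(C.1)** The errors $e$ are independent of $X$.

**(C.2)** The process $x_t$ is stationary Gaussian with mean zero and $E(x_{t+h}x_t')=\int \mathrm e^{\mathrm ih\omega}f(\omega)$, where $\kappa^{-1}I\le f(\omega)\le I$ for a known $\kappa$.

**(C.3)** Equation (2) holds with $E(\epsilon_t\epsilon_{t'})=\sigma^21\{t=t'\}$, where $\sigma\ge0$.

Condition (C.2) is of the type used by Basu and Michailidis (2015). Condition (C.3) restricts neither the roots nor the initial errors $e_1,\dots,e_q$.

With $a(\omega)=1-\sum_j\phi_j\mathrm e^{\mathrm ij\omega}$, we measure the information per observation at squared accuracy $r$ by

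$$\iota(r)=\int\frac{r|a(\omega)|^2}{\sigma^2+r|a(\omega)|^2}.$$

For a general error covariance matrix $\Gamma$, the corresponding total is $\mathcal I(\Gamma,r)=\operatorname{tr}(I+\Gamma/r)^{-1}$.

### 3.1 Orders Below Half the Sample Size

The first result needs no model for the errors.

**Theorem 1.** *Assume (C.2). There are constants $C_1,C_2>1$, depending only on $\alpha$ and $\kappa$, with the following property. For every fixed $e\in\mathbb R^n$, every $\|\beta\|\le R$ and every $r>0$ with $N_r(e)\ge C_1d_*$,*

$$\|\hat\beta-\beta\|^2\le C_2\max\{r,\ \Delta_s(\beta),\ \tau_J\}\tag{4}$$

*with probability at least $1-\exp(-d_*)$.*

Appendix B contains the proof. For stochastic errors, second moments suffice to control $N_r(e)$.

**Theorem 2.** *Assume (C.1), (C.2) and $\|\beta\|\le R$, and let $0<\eta<1$. Then (4) holds with probability at least $1-\eta-\exp(-d_*)$ in each of the following cases.*

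*(a) Condition (C.3) holds, $q\le(1/2-\alpha)n$, and $n\iota(r)\ge4C_1d_*/(\alpha\eta)$.*

*(b) The errors have mean zero and are covariance stationary, and the covariance matrix $\Gamma_m$ of $m$ consecutive errors satisfies $\mathcal I(\Gamma_m,r)\ge C_1d_*/\eta$.*

This is proved in Appendix C. An oracle needs essentially the same amount of information. For $0<\vartheta<1$, let

$$\Theta=\{\beta:\|\beta\|\le17\sqrt r,\ \Delta_s(\beta)\le\vartheta r\}.$$

**Theorem 3.** *Assume (C.1), (C.2) and $d\ge7$. There is $c=c(\vartheta)>0$ such that, in each of the following cases, every estimator $\tilde\beta$ has $\Pr(\|\tilde\beta-\beta\|^2>r)\ge1/2$ for some $\beta\in\Theta$.*

*(a) The innovations are independent $N(0,\sigma^2)$, the parameters $\phi$ and $\sigma>0$ are known, $n>q$, and $n\iota(r)\le cd$. The conclusion then holds for some value of the unknown initial errors.*

*(b) The errors are $N(0,\Gamma)$ with $\Gamma$ known and nonsingular, and $\mathcal I(\Gamma,r)\le2cd$.*

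Appendix D gives the proof. To compare the two theorems, fix $\eta$, take $\vartheta=1/C_2$ and iterate until $\tau_J\le r/C_2$. Since $\iota(r/C_2)\ge\iota(r)/C_2$, the estimator $\hat\beta$ has squared error at most $r$ on $\Theta$ once $n\iota(r)\ge Cd_*$. No oracle achieves this when $n\iota(r)\le cd$. The two conditions agree up to a constant whenever $\log(nJ)=O(d)$.

**Remark 1.** If $r\sup|a|^2\le\sigma^2$, then $\iota(r)$ is within a factor of two of $r(1+\|\phi\|^2)/\sigma^2$. In this range, (4) gives the GLS rate $\sigma^2d_*/\{n(1+\|\phi\|^2)\}$. In general it is the information requirement that is matched. Where $\iota$ is nearly flat, a constant factor in information can correspond to a large factor in $r$.

### 3.2 Orders Above Half the Sample Size

The fraction $1/2$ in Theorem 2(a) cannot be increased.

**Theorem 4.** *Assume (C.1) and (C.2), and let $\tilde\beta$ be any estimator based on $(y,X)$.*

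*(a) Let $n\le2q$ and $D>0$. There are coefficients with $\sum_j|\phi_j|\le1/2$, fixed initial errors, and $\beta\in\{0,(2\sqrt D,0,\dots,0)'\}$ such that, with independent $N(0,1)$ innovations,*

$$\Pr(\|\tilde\beta-\beta\|^2\ge D)\ge1/4.\tag{5}$$

*(b) There is $c=c(\alpha)>0$ such that the following holds for all $q\ge q_0(\alpha)$ and $n\le(2-\alpha)q$. With $D=\exp(cq)$, (5) holds for one of these two values of $\beta$ and some mean-zero error vector. Its covariance matrix is that of a stationary autoregression of order at most $q$, with all roots outside the unit circle and $\iota(1)\ge c$.*

The proof is in Appendix E. In (a) we also have $\iota(1)\ge1/5$, so both examples are easy for an oracle. Indeed, suppose that $p=1$ and $n\ge(1+\alpha)q$. By (A.7), a fixed fraction of the eigenvalues of the covariance matrix of the filtered regressor exceed a fixed multiple of $\sigma^2$. Hence GLS with the true $\phi$ has squared error $O_p(1/n)$.

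**Remark 2.** Part (a) is set in the conditional Gaussian model of Wang *et al.* In part (b), the innovations are uncorrelated, as in (C.3), but the error vector is a Gaussian mixture and the innovations need not be independent. Part (b) shows that the count $3q/2$ gives the wrong threshold for covariance-stationary errors.

## 4 Algorithm

### 4.1 The Iteration

Put

$$\gamma=\frac{\alpha^3}{8\kappa},\qquad K=\min\{p,\lceil64s/\gamma^2\rceil\},\qquad\tau_j=R^2(1-\gamma/2)^{2j}.$$

Start from $b_0=0$. For $j=0,\dots,J-1$, perform the following steps.

1. With $u=y-Xb_j$, compute $v=b_j+\tau_jX'\nabla F_{\tau_j}(u)/N_{\tau_j}(u)$.
2. Keep the $K$ entries of $v$ of largest modulus and set the others to zero.
3. Round each entry to the nearest multiple of $(\gamma/4)(\tau_{j+1}/K)^{1/2}$. Call the result $b^+$.
4. Set $b_{j+1}=b^+$ if $\|b^+-b_j\|\le2\sqrt{\tau_j}$, and $b_{j+1}=b_j$ otherwise.

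The estimator is $\hat\beta=b_J$. Steps 1 and 2 are iterative hard thresholding with an enlarged support (Blumensath and Davies, 2009; Jain, Tewari and Kar, 2014). Step 3 permits a finite union bound. Step 4 makes it harmless to iterate beyond the attainable accuracy, so $r$ need not be known.

### 4.2 Average Convexity

The criterion is not convex. Wang *et al.* met the same difficulty and used convexity near the true parameter. We use a global property instead: the curvature, averaged over frequencies, is positive up to a logarithmic term. Let $\zeta_k=(1,\mathrm e^{\mathrm i\omega},\dots,\mathrm e^{\mathrm i(k-1)\omega})'$.

**Theorem 5.** *For every $u\in\mathbb R^n$, we have $\zeta_n^*\nabla^2F_1(u)\zeta_n=c_+(\omega)-c_-(\omega)$, where $c_\pm\ge0$ and*

$$\frac{\alpha^3}4N_1(u)\le\int c_+\le N_1(u),\qquad\int c_-\le C_0\log n$$

*for an absolute constant $C_0$. In particular, the Laplacian of $F_1$ is at least $\alpha^3N_1/4-C_0\log n$ everywhere.*

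Appendix A proves this theorem.

**Remark 3.** Theorem 5 also applies to denoising. Let $u\sim N(\mu,I)$, where $\mu$ solves (2) with $\sigma=0$, unknown $\phi$ and $q\le(1/2-\alpha)n$. Put $\theta=\alpha^3/4$. Stein's (1981) risk identity and Lemma 1 below give

$$E\|u-\theta\nabla F_1(u)-\mu\|^2\le n-\theta^2(m-q)/2+C_0\log n.$$

For large $n$, a fixed fraction of the noise can therefore be removed. The bound of Ostrovskii (2024) for this problem is far sharper for small $q$, but its logarithmic factors make it exceed $n$ when $q$ is proportional to $n$.

### 4.3 Inputs and Cost

Each iteration takes $O(n^3+np)$ arithmetic operations. Any $J\ge\gamma^{-1}\log(R^2/r_0)$ gives $\tau_J\le r_0$. A loose bound $R$ thus enters the running time through $\log R$, and $d_*$ only through $\log\log R$.

## 5 Examples

In the first three examples, $q\le(1/2-\alpha)n$, the vector $\beta$ is $s$-sparse, $\tau_J$ is negligible, and $n\ge Cd_*$ for a large $C=C(\alpha,\kappa,\eta)$.

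*Seasonal errors.* Let $e_t=\phi e_{t-q}+\epsilon_t$, with any real $\phi$ and an unknown period. Remark 1 gives squared error of order $\sigma^2d_*/\{n(1+\phi^2)\}$. Slightly more than two cycles of data suffice.

*Integrated errors.* Let $a=(1-\mathrm e^{\mathrm i\omega})^q$. Then $\iota(r)\ge w/2$ at $r=\sigma^2\{2\cos(\pi w/2)\}^{-2q}$. Taking $w$ to be a large multiple of $d_*/n$ gives an error that decays exponentially in $q$.

*Deterministic errors.* If $\sigma=0$, then $\iota\equiv1$. Hence $\beta$ is recovered to within $(C_2\tau_J)^{1/2}$, with no separation between the roots and no bound on the amplitudes.

*An intercept.* Some condition such as (C.2) is needed. Take $x_t=1$, $q=1$, $\phi=1-\delta$, $\beta=M/\delta$, $e_1=-\beta$ and standard normal innovations. Then $y_1=0$ and $y_t=M+(1-\delta)y_{t-1}+\epsilon_t$. The laws for $\delta$ and $2\delta$ merge as $\delta\to0$, so errors of size $M/(4\delta)$ are unavoidable. The oracle has standard deviation at most $1/(\delta\sqrt{n-1})$, and $M$ is arbitrary.

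## 6 Discussion

Under (C.1) and (C.2), the boundary for matching the oracle's information requirement is $q=n/2$. We have treated $\phi$ as a nuisance and do not estimate it. The constants are conservative, and we have not studied the algorithm numerically.

Three questions remain. First, we do not know whether the threshold is higher for errors that are both stationary and Gaussian, since Theorem 4(b) uses sinusoids with aligned phases. Second, the true growth of the constants as $\alpha\to0$ is unknown. Third, the intercept example leaves open which non-Gaussian or persistent regressors permit adaptation.

## Appendix

For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

### Appendix A: Proof of Theorem 5

Write $F=F_1$ and $N=N_1$, and put

$$G=(nI+H'H)^{-1},\qquad Z=HG,\qquad P=HGH',\qquad Q=I-P.$$

Then $0\le P\le I$, $N=n\operatorname{tr}G$, $\|Z\|^2\le1/(4n)$, and

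$$\operatorname{tr}G=n\operatorname{tr}G^2+\|Z\|_F^2.\tag{A.1}$$

For $V=H(v)$ and $W=H(w)$, differentiation gives

$$v'\nabla F=\operatorname{tr}(Z'V),\qquad w'\nabla^2F\,v=\operatorname{tr}(GW'QV)-\operatorname{tr}(Z'WZ'V).\tag{A.2}$$

Since $H(\zeta_n)=\zeta_\ell\zeta_m'$, the stated decomposition holds with

$$c_+=(\zeta_m^*G\zeta_m)(\zeta_\ell^*Q\zeta_\ell),\qquad c_-=|\zeta_\ell^*Z\zeta_m|^2.$$

In particular, $\int c_+\le\ell\operatorname{tr}G\le N$.

*The positive part.* For $j\in\mathbb Z$, let $E_j$ be the $\ell\times m$ matrix with entries $1\{t=i+j\}$. Comparing sums along diagonals gives

$$\int c_+=\sum_{j\in\mathbb Z}\operatorname{tr}(GE_j'QE_j),$$

and every term is nonnegative. Put $k=\ell-m+1\ge\alpha n+2$. For $0\le j<k$, we have $E_j'E_j=I$, and $E_j'H$ is a square Hankel matrix, hence symmetric. Therefore

$$\operatorname{tr}(GE_j'QE_j)=\operatorname{tr}G-\operatorname{tr}\{(E_j'Z)^2\}.$$

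Extend $Z$ by zero to $\mathbb Z^2$, and define the isometry $(\mathcal R_jZ)_{t,i}=Z_{i+j,\,t-j}$. Then $\operatorname{tr}\{(E_j'Z)^2\}=\langle Z,\mathcal R_jZ\rangle$. By (A.1),

$$\int c_+\ge kn\operatorname{tr}G^2+\frac12\sum_{j=0}^{k-1}\|Z-\mathcal R_jZ\|_F^2.\tag{A.3}$$

Let $h=\lfloor k/2\rfloor\ge\alpha n/2$ and $\nu=\lceil m/h\rceil\le1/\alpha$. For every $j$, the product $\mathcal R_j\mathcal R_{j+h}$ is the translation $(\mathcal SZ)_{t,i}=Z_{t+h,\,i-h}$. Because $Z$ occupies only $m$ columns, $Z$ and $\mathcal S^\nu Z$ have disjoint supports. Hence

$$2\|Z\|_F^2=\|Z-\mathcal S^\nu Z\|_F^2\le\nu^2\|Z-\mathcal SZ\|_F^2\le2\nu^2\big(\|Z-\mathcal R_jZ\|_F^2+\|Z-\mathcal R_{j+h}Z\|_F^2\big).$$

Summing over $0\le j<h$ shows that the last term of (A.3) is at least $h\|Z\|_F^2/(2\nu^2)\ge\alpha^3n\|Z\|_F^2/4$. With (A.1), this gives $\int c_+\ge\alpha^3N/4$.

*The negative part.* We use the invariance of displacement rank under inversion (Kailath, Kung and Morf, 1979). Beckermann and Townsend (2017) derive related logarithmic bounds from displacement structure.

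Pad $H$ and $Z$ with zeros to size $n\times n$, and let $(Uv)_t=v_{t-1}$ be the cyclic shift. The matrix $UH-HU'$ has entries $H_{t-1,i}-H_{t,i-1}$. These vanish outside rows $1,\ell+1$ and columns $1,m+1$, taken modulo $n$, so its rank is at most 4. The same bound holds for $U'H'-H'U=U'(UH-HU')'U$. Thus the commutator of

$$\mathcal M=\begin{pmatrix}\sqrt nI&H\\H'&-\sqrt nI\end{pmatrix}$$

with $\operatorname{diag}(U,U')$ has rank at most 8, and so does that of $\mathcal M^{-1}$. The upper right block of $\mathcal M^{-1}$ is $Z$. It follows that $\operatorname{rank}(UZ-ZU')\le8$.

Let $B$ be the matrix of $Z$ in the Fourier basis $\zeta_n(\omega_l)/\sqrt n$, where $\omega_l=2\pi l/n$, and let $\Lambda=\operatorname{diag}(\mathrm e^{-\mathrm i\omega_l})$. Then $\Lambda B-B\bar\Lambda$ has rank at most 8, and its diagonal entries have moduli $2|\sin\omega_l||B_{ll}|$.

Group the frequencies other than $0$ and $\pi$ according to the nearer of these two points and the interval $(\theta/2,\theta]$, with $\theta=\pi/2,\pi/4,\dots$, that contains the distance to it. There are $O(\log n)$ nonempty groups. For either sign,

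$$\Lambda B-B\bar\Lambda=(\Lambda\mp I)B-B(\bar\Lambda\mp I).$$

The principal submatrix on a group therefore has norm at most $2\theta\|Z\|$, and nuclear norm at most $16\theta\|Z\|$. Since $2|\sin\omega_l|\ge2\theta/\pi$ on the group, the sum of $|B_{ll}|$ over it is at most $8\pi\|Z\|$. The frequencies $0$ and $\pi$ contribute at most $\|Z\|$ each.

Finally, $c_-$ is a trigonometric polynomial of degree below $n$, and $c_-(\omega_l)=n^2|B_{ll}|^2$. Hence

$$\int c_-=n\sum_l|B_{ll}|^2\le n\|Z\|\sum_l|B_{ll}|\le C_0\log n.\qquad\square$$

### Appendix B: Proof of Theorem 1

**Lemma 1.** *We have $\|\nabla F\|^2\le N$, $\|\nabla^2F\|\le1$ and $\|\nabla^2F\|_F^2\le N$. The function $\sqrt N$ is 1-Lipschitz. If $v$ has mean zero and covariance at most $I$, then $EN(e+v)\ge N(e)/2$ for every fixed $e$.*

*Proof.* Note that $\|V\|_F^2\le n\|v\|^2$. The first bound follows from (A.1) and (A.2).

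With $Y=G^{1/2}H'VG^{1/2}$, we have $|\operatorname{tr}(Z'VZ'V)|=|\operatorname{tr}Y^2|\le\|Y\|_F^2=\operatorname{tr}(GV'PV)$. Hence $|v'\nabla^2Fv|\le\operatorname{tr}(GV'V)$. This last quadratic form in $v$ has norm at most 1 and trace $\ell\operatorname{tr}G\le N$. Evaluating it at the eigenvectors of $\nabla^2F$ gives both Hessian bounds.

Next, $v'\nabla N=-2n\operatorname{tr}(G^2H'V)$ and $\|HG^2\|_F^2\le\operatorname{tr}G^3\le N/n^3$. Thus $\|\nabla N\|\le2\sqrt N$.

Finally, $E(V'V)\le nI$, and the trace of the inverse is convex. Jensen's inequality gives $EN(e+v)\ge\operatorname{tr}\{2I+H(e)'H(e)/n\}^{-1}\ge N(e)/2$. $\square$

The next lemma is a consequence of the finite-dimensional form of Ramer's (1974) change of variables.

**Lemma 2.** *Let $z$ be a standard normal vector, and let $\Phi$ be a smooth vector field with $\|D\Phi\|\le1$. For $0<\theta\le1/2$,*

$$E\exp\big\{\theta(z'\Phi-\operatorname{div}\Phi)-\theta^2(\tfrac12\|\Phi\|^2+\|D\Phi\|_F^2)\big\}\le1.$$

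*Proof.* The map $z\mapsto z-\theta\Phi(z)$ is a diffeomorphism, so

$$E\big[\exp(\theta z'\Phi-\theta^2\|\Phi\|^2/2)\det(I-\theta D\Phi)\big]=1.$$

Since $|\operatorname{tr}(D\Phi)^k|\le\|D\Phi\|_F^2$ for $k\ge2$, the logarithmic series gives $\log\det(I-\theta D\Phi)\ge-\theta\operatorname{div}\Phi-\theta^2\|D\Phi\|_F^2$. $\square$

Let $\bar\tau=\max\{r,(24/\gamma)^2\Delta_s(\beta)\}$, and fix $j<J$ with $\tau_j\ge\bar\tau$. Dividing $y,e,\beta$ and the iterates by $\sqrt{\tau_j}$, we may assume that $\tau_j=1$. Then $N(e)\ge C_1d_*$.

*One candidate.* Fix $b$ such that $\delta=\beta-b$ has norm at most 1, and put $u=e+X\delta$. By (C.2), the covariance of $X\delta$ is at most $I$. For $C_1\ge8$, Lemma 1 and the Gaussian Poincaré inequality give

$$E\sqrt{N(u)}\ge\{N(e)/2-1\}^{1/2}\ge0.6\sqrt{N(e)}.$$

By Gaussian concentration,

$$N(u)\ge N(e)/4\tag{A.4}$$

except with probability $\exp\{-N(e)/200\}$.

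Define the real symmetric matrix $\Sigma=\int f\,(c_+-c_-)$, with $c_\pm$ evaluated at $u$. For $C_1\ge4C_0/\gamma$, Theorem 5 and (A.4) give

$$\gamma I\le\Sigma/N(u)\le I.\tag{A.5}$$

Fix a unit vector $w\in\mathbb R^p$. Write $X\delta=A_1z$ and $Xw=A_2z$, where $z$ is standard normal and $\|A_1\|,\|A_2\|\le1$. Put $\Phi(z)=A_2'\nabla F(e+A_1z)$. Then

$$z'\Phi=w'X'\nabla F(u),\qquad\operatorname{div}\Phi=\operatorname{tr}\{\nabla^2F(u)A_1A_2'\}=w'\Sigma\delta,$$

because $A_1A_2'=\int(\delta'fw)\zeta_n\zeta_n^*$. Lemma 1 gives $\|D\Phi\|\le1$ and bounds both $\|\Phi\|^2$ and $\|D\Phi\|_F^2$ by $N(u)$. Apply Lemma 2 with $\theta=\gamma/40$. Except with a further probability $\exp\{-\theta^2N(e)/4\}$,

$$w'\{X'\nabla F(u)-\Sigma\delta\}\le\tfrac32\theta N(u)+\tfrac14\theta N(e)\le\tfrac52\theta N(u).\tag{A.6}$$

*All candidates.* Let $b$ range over the $K$-sparse points of the lattice of mesh $\gamma/(4\sqrt K)$ that lie within distance 1 of $\beta$. By comparing volumes, there are at most $\binom pK(40/\gamma)^K$ of them. Put $K'=\min(p,K+s)$. Let $w$ range over $1/2$-nets of the unit spheres of all coordinate subspaces of dimension $K'$, which takes at most $\binom p{K'}5^{K'}$ points.

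Both counts are at most $\exp(Cd)$, with $C=C(\gamma)$. For large $C_1$, (A.4)–(A.6) therefore hold for all these $b$ and $w$, and all admissible $j$, with probability at least $1-\exp(-d_*)$. We work on this event.

*Contraction.* Suppose that $b_j$ is one of these candidates. Step 1 produces

$$v=\beta-\{I-\Sigma/N(u)\}\delta+\chi,$$

where (A.6) gives $\|\chi_S\|\le5\theta=\gamma/8$ for every index set with $|S|\le K'$.

Let $\beta^s$ be a best $s$-sparse approximation to $\beta$, with support $S_0$. Then $\|\beta-\beta^s\|\le\gamma/24$. Let $S_1$ be the set kept in Step 2. Every entry of $v$ on $S_0\setminus S_1$ is no larger in modulus than every entry on $S_1\setminus S_0$. Either the first set is empty, or the ratio of their sizes is at most $s/K\le\gamma^2/64$. Hence $\|v_{S_0\setminus S_1}\|\le(\gamma/8)\|(v-\beta^s)_{S_1}\|$, and (A.5) gives

$$\|v_{S_1}-\beta^s\|\le\Big(1+\frac\gamma8\Big)\|(v-\beta^s)_{S_0\cup S_1}\|\le\Big(1+\frac\gamma8\Big)\Big(1-\frac{7\gamma}8+\frac\gamma{24}\Big).$$

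Passing from $\beta^s$ to $\beta$ adds at most $\gamma/24$, and rounding adds at most $\gamma/8$. Thus $\|b^+-\beta\|\le1-\gamma/2$. Step 4 accepts $b^+$, and $b_{j+1}$ is a candidate at the next scale.

*Conclusion.* Return to the original units. Let $j^*$ be the first index with $\tau_j<\bar\tau$, or $J$ if there is no earlier one. By induction from $b_0=0$, we have $\|b_{j^*}-\beta\|\le\sqrt{\tau_{j^*}}$. By Step 4, all later moves total at most $(4/\gamma)\sqrt{\tau_{j^*}}$. Since $\tau_{j^*}\le\max(\bar\tau,\tau_J)$, (4) follows. $\square$

### Appendix C: Proof of Theorem 2

Put $\mathcal A=I+H(e)'H(e)/(nr)$. For a fixed nonzero matrix $W\ge0$, the Cauchy–Schwarz inequality gives

$$(\operatorname{tr}W)^2\le N_r(e)\operatorname{tr}(W\mathcal AW).$$

If $E\operatorname{tr}(W\mathcal AW)\le\operatorname{tr}W$, Markov's inequality then gives $N_r(e)\ge\eta\operatorname{tr}W$ with probability at least $1-\eta$. It suffices to find such a $W$ with $\eta\operatorname{tr}W\ge C_1d_*$, and to apply Theorem 1 conditionally on $e$. For (b), take $W=(I+\Gamma_m/r)^{-1}$.

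For (a), let $g(x)=rx/(\sigma^2+rx)$, and let $T_k$ be the $k\times k$ Toeplitz matrix with symbol $|a|^2$. A unit eigenvector $w$ of $T_k$ has eigenvalue $\int|a|^2|w'\zeta_k|^2$. The densities $|w'\zeta_k|^2$ sum to $k$ over an eigenbasis. Since $g$ is concave,

$$\operatorname{tr}g(T_k)\ge k\,\iota(r).\tag{A.7}$$

Let $B$ be the $m\times(m-q)$ matrix whose columns are the shifts of $(-\phi_q,\dots,-\phi_1,1)'$. Then $B'B=T_{m-q}$ and $\{H(e)B\}_{ti}=\epsilon_{t+i+q-1}$. Thus $E(B'\mathcal AB)\le T_{m-q}+\sigma^2I/r$. The matrix

$$W=B(T_{m-q}+\sigma^2I/r)^{-1}B'$$

therefore satisfies the moment condition, and $\operatorname{tr}W=\operatorname{tr}g(T_{m-q})\ge(m-q)\iota(r)$. The hypothesis forces $n\ge4/\alpha$, so $m-q\ge\alpha n/2-1\ge\alpha n/4$. $\square$

### Appendix D: Proof of Theorem 3

*Part (b).* We superpose sparse vectors at geometric scales, as in Do Ba *et al.* (2010). Let $\beta^{(0)},\beta^{(1)},\dots$ be independent and uniform on the vectors with exactly $s$ nonzero entries, each equal to $\pm16\sqrt{r/s}$. Put $\rho=\sqrt\vartheta/32$ and $\beta=\sum_j\rho^j\beta^{(j)}$. Then $\|\beta-\beta^{(0)}\|^2\le\vartheta r$ and $\beta\in\Theta$.

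Let $w=\Gamma^{-1/2}X\beta$, and let $z$ be an independent standard normal vector. Let $\mathcal J(t)$ be the mutual information between $\beta$ and $\sqrt t\,w+z$, given $X$. The vector $\beta-\beta^{(0)}$ is independent of $\beta^{(0)}$ and is distributed as $\rho\beta$. By the chain rule, the information between $\beta^{(0)}$ and $(y,X)$ is $\mathcal J(1)-\mathcal J(\rho^2)$.

Guo, Shamai and Verdú (2005) proved that, for an input with finite second moment, $2\mathcal J'(t)$ is the minimum mean squared error in estimating $w$. This is at most the error of the best linear predictor that ignores $X$. By (C.2), $\Omega=E(ww')\le289r\Gamma^{-1}$. For $t\le1$, we obtain

$$t\mathcal J'(t)\le\tfrac12\operatorname{tr}\{t\Omega(I+t\Omega)^{-1}\}\le145\,\mathcal I(\Gamma,r).$$

Hence $\mathcal J(1)-\mathcal J(\rho^2)\le290\log(1/\rho)\,\mathcal I(\Gamma,r)\le d/10$ if $c$ is small.

If $\|\tilde\beta-\beta\|^2\le r$, then $\|\tilde\beta-\beta^{(0)}\|\le2\sqrt r$. Two values of $\beta^{(0)}$ in a ball of this radius differ in at most $s/16$ coordinates. Such a ball therefore has prior probability at most

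$$(32\mathrm ep/s)^{s/16}(2p/s)^{-s}\le\exp(-0.4d).$$

By Fano's inequality, the probability of success is at most $(d/10+\log2)/(0.4d)\le1/2$.

*Part (a).* Give the initial errors independent $N(0,M)$ laws. As $M\to\infty$, the resulting covariance matrix satisfies $\mathcal I(\Gamma,r)\to\operatorname{tr}g(T_{n-q})$, in the notation of Appendix C. For every $\omega$, the matrix $T_{n-q}$ is a compression of $\operatorname{diag}\{|a(\omega+2\pi l/n)|^2:1\le l\le n\}$. Interlacing and averaging over $\omega$ give $\operatorname{tr}g(T_{n-q})\le n\iota(r)$. Part (b) therefore applies for large $M$. $\square$

### Appendix E: Proof of Theorem 4

An estimator may ignore observations, so we may increase $n$.

Suppose that the errors are Gaussian with covariance at least $100nD\,I$. The laws of $(y,X)$ under the two values of $\beta$ then have Kullback–Leibler divergence at most $1/50$. By Pinsker's inequality, the event in (5) has average probability at least $0.45$.

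In both parts we realize such errors as

$$e=e^0+\mu+M\mu_0,\tag{A.8}$$

where $e^0$ and $\mu$ are independent centred Gaussian vectors and $\mu_0$ is fixed. Choose a bounded set that contains $\mu$ with probability at least $0.99$. For every $M$, there are then a *fixed* $\mu$ in this set and a value of $\beta$ for which the event in (5) has probability at least $0.44$ under (A.8).

*Part (a).* Take $n=2q$ and $\mu\sim N(0,100nD\,I)$. Let $\mu_0$ be the $q$th coordinate vector, and let $e^0=(0,\dots,0,\epsilon_{q+1},\dots,\epsilon_{2q})'$.

Given $\mu$, consider (2) with initial errors $\mu_1,\dots,\mu_{q-1},\mu_q+M$ and coefficients $\phi_j=\mu_{q+j}/M$. As $M\to\infty$, the remaining $q$ errors are Gaussian, with mean tending to $(\mu_{q+1},\dots,\mu_{2q})'$ and covariance tending to $I$. The convergence is uniform for bounded $\mu$. For large $M$, this autoregression is within $0.01$ of (A.8) in total variation, and $\sum_j|\phi_j|\le1/2$.

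*Part (b).* Let $k=\lfloor\alpha j\rfloor$, with $j$ maximal subject to $2j+2k\le q$. For large $q$, we have $4j+2k-1\ge(2-\alpha)q$. So take $n=4j+2k-1$, and index time by $|t|\le2j+k-1$.

*Step 1: the filter.* For $0<\theta<1$, say that a polynomial in $\xi$ has type $(\theta,N)$ if it involves only powers $\xi^i$ with $\theta N\le i\le N$. We use two classical facts.

- **(L1)** Polynomials of type $(\theta,N)$ that are uniformly bounded on $[0,1]$ tend to zero uniformly on compact subsets of $[0,\theta^2)$ as $N\to\infty$ (Lorentz, 1977).
- **(L2)** Every continuous function on $[0,1]$ that vanishes on $[0,\theta^2]$ is a uniform limit of such polynomials (Saff and Varga, 1978; von Golitschek, 1980).

Fix constants with

$$\frac\alpha{1+2\alpha/3}<\theta_2<\theta_1<\frac\alpha{1+\alpha/3},\qquad\theta_2^2<\xi_*<\theta_1^2.$$

Put $\xi=\sin^2(\omega/2)$ and $L=\lfloor k/3\rfloor$. Consider the trigonometric polynomials

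$$v(\omega)=\sin\omega\;\xi^kg(\xi),\qquad\deg g\le j-2-k.\tag{A.9}$$

For large $j$, the function $(1-\xi)^{2L}v^2$ is a polynomial in $\xi$ of type $(\theta_1,2j+2L)$. By (L1), once $j$ is large, its maximum is attained in $[\xi_*,1]$ for every $g$. Hence

$$\sup\,(1-\xi)^{2L}v^2\le(1-\xi_*)^{2L}\sup v^2\le(1-\xi_*)^{2L}(2j+1)\int v^2.\tag{A.10}$$

By (L2), there are a polynomial $P$ of degree $N_0$ and type $(\theta_2,N_0)$, and a point $\xi_0<\xi_*$, with $|P(\xi_0)|>\max_{[\xi_*,1]}|P|$. We may assume that all roots of $P$ lie in $[0,1]$. Indeed, a nonzero root $z$ contributes to $P(\xi)/P(\xi_0)$ the factor

$$(\xi-\xi_0)\{(\xi-\xi_0)^{-1}-(z-\xi_0)^{-1}\}.$$

Replace $(z-\xi_0)^{-1}$ by the nearest point of the interval $\{(\xi-\xi_0)^{-1}:\xi_*\le\xi\le1\}$. This moves the root into $[\xi_*,1]$ without increasing the modulus of the factor there.

Normalize $P$ so that $\max_{[0,1]}|P|=1$. The maximum is attained at some $\xi^\circ\in(0,\xi_*)$. Write $j+k-L=iN_0+l$ with $0\le l<N_0$, and put

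$$a_0=P(\xi)^i\,\xi^l\,(1-\xi)^L.$$

This polynomial has degree $j+k$ and all its roots in $[0,1]$. For large $j$ it is divisible by $\xi^k$, because $\theta_2(1+2\alpha/3)>\alpha$. It satisfies $|a_0|\le(1-\xi)^L$ on $[0,1]$. On a sufficiently small fixed interval around $\xi^\circ$, it also satisfies $|a_0|\ge(1-\xi_*)^L\exp(c_1j)$ for large $j$, with $c_1=c_1(\alpha)>0$.

Now rescale $a_0$, use (A.10), and perturb the roots slightly. We obtain a real even trigonometric polynomial $\mathsf a$ of degree $j+k$, with distinct simple zeros $\omega_1,\dots,\omega_{j+k}\in(0,\pi)$. It satisfies $|\mathsf a|\ge1$ on a fixed interval, and

$$\int\mathsf a^2v^2\le\exp(-c_1j)\int v^2\tag{A.11}$$

for every sine polynomial $v$ of degree at most $j-1$ that vanishes at $\omega_1,\dots,\omega_k$. Here $\omega_1,\dots,\omega_k$ come from $k$ of the roots at $\xi=0$. The inequality survives the perturbation by continuity, since these $v$ are given by (A.9) with $\xi^k$ replaced by $\prod_{i\le k}\{\xi-\xi(\omega_i)\}$.

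*Step 2: the hidden directions.* Let $A$ apply the filter $\mathsf a$, with outputs indexed by $|t|\le j-1$. Define the vectors $g_i(\omega)=(\sin\omega t)_t$ for $i\le k$, and $g_i(\omega)=(\cos\omega t)_t$ for $i>k$. With a dot denoting the derivative in $\omega$, put

$$\mu_0=\sum_ig_i(\omega_i),\qquad\mathcal T=\ker A+\operatorname{span}\{\dot g_i(\omega_i):i\le j+k\}.$$

Let $w\perp\mathcal T$. Then $w=A'v$ for some vector $v$, so the Fourier transforms satisfy $\hat w=\mathsf a\hat v$, and $\hat v$ has degree at most $j-1$. Because the zeros of $\mathsf a$ are simple, orthogonality to the $\dot g_i(\omega_i)$ gives

$$\operatorname{Im}\hat v(\omega_i)=0\quad(i\le k),\qquad\operatorname{Re}\hat v(\omega_i)=0\quad(i>k).$$

The cosine polynomial $\operatorname{Re}\hat v$ has $j$ zeros in $(0,\pi)$, so it vanishes identically. Thus (A.11) gives $\|w\|^2\le\exp(-c_1j)\|v\|^2$.

Let $e^0=A'(AA')^{-1}z$, with $z$ standard normal. For $w\perp\mathcal T$, we then have $\operatorname{var}(w'e^0)=\|v\|^2\ge\exp(c_1j)\|w\|^2$. Take $\mu$ isotropic Gaussian on $\mathcal T$, with a sufficiently large variance. By compactness of the unit sphere, the covariance of $e^0+\mu$ is at least $\frac12\exp(c_1j)I$. This exceeds $100nD\,I$ for $D=\exp(cq)$ and small $c$, as (A.8) requires.

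*Step 3: making the errors covariance stationary.* Write $\mu=\mu_1+\sum_ih_i\dot g_i(\omega_i)$, where $A\mu_1=0$ and the $h_i$ are linear in $\mu$. Let $\mathsf a_M$ and $A_M$ be obtained by moving each zero $\omega_i$ to $\omega_i+h_i/M$. Then $A_M\to A$, and $A_M$ annihilates

$$M\sum_ig_i(\omega_i+h_i/M)=M\mu_0+\mu-\mu_1+O(1/M).$$

Hence $A_M(\mu+M\mu_0)\to0$, uniformly for bounded $\mu$. Let $S=E(ee'\mid\mu)$ in (A.8). Choose $M$ so large that $\|A_MSA_M'\|\le3/2$ and $\sup|\mathsf a_M-\mathsf a|\le1/4$ for all $\mu$ in our bounded set. Then fix the unfavourable $\mu$ and $\beta$.

Up to a unimodular factor, $\mathsf a_M$ is a real polynomial $\varphi(\mathrm e^{\mathrm i\omega})$ of degree $q'=2j+2k\le q$, with distinct roots on the unit circle. For $\rho<1$, let $\Gamma_\rho$ be the $n\times n$ covariance matrix of the stable autoregression with spectral density $|\varphi(\rho\mathrm e^{\mathrm i\omega})|^{-2}$. Its inverse is the Gram matrix of the filter, plus the inverse covariance of the first $q'$ values padded with zeros.

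The second term tends to zero as $\rho\to1$. This follows from Fatou's lemma and compactness, because a nonzero polynomial of degree below $q'$ cannot vanish at all roots of $\varphi$. Thus $\Gamma_\rho^{-1}\to A_M'A_M$. For $\rho$ near 1, we therefore have $S\le2\Gamma_\rho$, and $|\varphi(\rho\mathrm e^{\mathrm i\omega})|\ge1/2$ on the fixed interval.

Put $\Gamma=6\Gamma_\rho$, and let $z'\sim N(0,\Gamma-3S)$ be independent of everything else. Take the final error vector to be $e$ with probability $3/4$, and $-3e+2z'$ with probability $1/4$. It has mean zero and covariance $\Gamma$. This is the covariance of a stationary autoregression with

$$\iota(1)=\int\frac{|\varphi(\rho\mathrm e^{\mathrm i\omega})|^2}{6+|\varphi(\rho\mathrm e^{\mathrm i\omega})|^2}\ge c.$$

The event in (5) has probability at least $0.75\times0.44>1/4$. $\square$

## References

Amemiya, T. (1973) Generalized least squares with an estimated autocovariance matrix. *Econometrica*, **41**, 723–732.

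Basu, S. and Michailidis, G. (2015) Regularized estimation in sparse high-dimensional time series models. *Ann. Statist.*, **43**, 1535–1567.

Beckermann, B. and Townsend, A. (2017) On the singular values of matrices with displacement structure. *SIAM J. Matrix Anal. Appl.*, **38**, 1227–1248.

Blumensath, T. and Davies, M. E. (2009) Iterative hard thresholding for compressed sensing. *Appl. Comput. Harmon. Anal.*, **27**, 265–274.

Chronopoulos, I., Chrysikou, K. and Kapetanios, G. (2022) High dimensional generalised penalised least squares. arXiv:2207.07055.

Cochrane, D. and Orcutt, G. H. (1949) Application of least squares regression to relationships containing auto-correlated error terms. *J. Amer. Statist. Assoc.*, **44**, 32–61.

Do Ba, K., Indyk, P., Price, E. and Woodruff, D. P. (2010) Lower bounds for sparse recovery. *Proc. ACM–SIAM Symp. Discrete Algorithms*, 1190–1197.

Efron, B. and Morris, C. (1972) Empirical Bayes on vector observations: an extension of Stein's method. *Biometrika*, **59**, 335–347.

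Fazel, M., Hindi, H. and Boyd, S. (2003) Log-det heuristic for matrix rank minimization with applications to Hankel and Euclidean distance matrices. *Proc. Amer. Control Conf.*, 2156–2162.

Guo, D., Shamai, S. and Verdú, S. (2005) Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inform. Theory*, **51**, 1261–1282.

Hannan, E. J. (1963) Regression for time series. In *Time Series Analysis* (ed. M. Rosenblatt), 17–37. New York: Wiley.

Hidalgo, J. and Robinson, P. M. (2002) Adapting to unknown disturbance autocorrelation in regression with long memory. *Econometrica*, **70**, 1545–1581.

Jain, P., Tewari, A. and Kar, P. (2014) On iterative hard thresholding methods for high-dimensional M-estimation. *Adv. Neural Inform. Process. Syst.*, **27**.

Kailath, T., Kung, S.-Y. and Morf, M. (1979) Displacement ranks of matrices and linear equations. *J. Math. Anal. Appl.*, **68**, 395–407.

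Kümmerle, C. and Mayrink Verdun, C. (2018) Denoising and completion of structured low-rank matrices via iteratively reweighted least squares. arXiv:1811.07472.

Lorentz, G. G. (1977) Approximation by incomplete polynomials (problems and results). In *Padé and Rational Approximation* (eds E. B. Saff and R. S. Varga), 289–302. New York: Academic Press.

Nobari, K. S. and Gibberd, A. (2024) $\ell_1$-regularized generalized least squares. arXiv:2405.10719.

Ostrovskii, D. M. (2024) Near-optimal and tractable estimation under shift-invariance. arXiv:2411.03383.

Ramer, R. (1974) On nonlinear transformations of Gaussian measures. *J. Funct. Anal.*, **15**, 166–187.

Saff, E. B. and Varga, R. S. (1978) Uniform approximation by incomplete polynomials. *Internat. J. Math. Math. Sci.*, **1**, 407–420.

Stein, C. M. (1981) Estimation of the mean of a multivariate normal distribution. *Ann. Statist.*, **9**, 1135–1151.

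von Golitschek, M. (1980) Approximation by incomplete polynomials. *J. Approx. Theory*, **28**, 155–160.

Wang, H., Li, G. and Tsai, C.-L. (2007) Regression coefficient and autoregressive order shrinkage and selection via the lasso. *J. Roy. Statist. Soc. Ser. B*, **69**, 63–78.
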